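\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\SMSCP}{\textsc{SMSCP}}

\begin{document}

\begin{center}
{\LARGE\bfseries A Short Proof of the Cutoff Bound for\\[0.2em]
State-Matched Sequence Conformal Prediction\par}
\vspace{1em}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
State-matched sequence conformal prediction (SMSCP) calibrates an interval
on the $k$ past scores whose states lie closest to the current state. Han
and Lin bound the distance between the resulting cutoff and the conditional
score quantile. We prove their theorem by one chain of three inequalities,
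one for each assumption, followed by a count. The proof needs no estimate of
the rounded conformal rank, no intermediate population quantile, and no
auxiliary lemma. It also gives slightly more: one side condition is dropped,
and the finite-sample term $2/k$ becomes $(1-\alpha)/k$, where $1-\alpha$ is
the nominal level. For irrational $\alpha$, the new coefficient cannot be
lowered.
\end{abstract}

\section{Introduction}

Split conformal prediction sets the width of an interval by an order
statistic of past errors, and it is valid when the errors are exchangeable
\citep{vovk2005,lei2018}. When the error distribution varies with the
covariates, calibration can be concentrated near the target
\citep{guan2023}, as in nearest-neighbor estimation of a conditional
quantile \citep{bhattacharya1990}.

For time series, \citet{han2026} introduced \SMSCP{}, which keeps the $k$
past observations nearest to the target in a space of pre-target states.
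Their main result, Theorem~1, bounds the error of the cutoff under three
assumptions: smoothness of the conditional quantile, uniform concentration
over ellipsoids, and linear growth of the conditional distribution function
at the quantile. Their Appendix~A.1 outlines the argument and omits the
details. The outline compares quantiles within the matched ellipsoid, passes
to the order statistic, and adds a rank correction of $2/k$. It also imposes
a restriction meant to keep the order statistic away from the sample
maximum. We know of no other proof of this theorem.

Related results pass from concentration to a cutoff bound in two ways. For
localized methods, \citet{conrad2026} and \citet{min2026} introduce the
quantile of a local population mixture as an intermediate target. The error
then splits into two parts, and a lower density bound converts errors in
level into errors in quantiles. Without localization,
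\citet[Appendix~A.3]{zhai2026} test the empirical distribution function at
two thresholds. They obtain the thresholds by inverting a continuous
population distribution function, bound the rounding of the rank by $2/n$
for $n$ scores, and restrict the tolerance so that the perturbed levels stay
in $(0,1)$. These papers also prove concentration bounds, whereas
concentration is a hypothesis of the theorem of Han and Lin. Our comparison
concerns only the steps that follow it.

We take the two endpoints of the claimed error interval as thresholds and
count the matched scores below each. The inequalities needed at these
thresholds hold at every state of the matched ellipsoid, so they survive
averaging, and nothing has to be inverted. A count is an integer, so it can
be compared with the unrounded rank $(k+1)(1-\alpha)$. The rank correction
and the restriction concerning the maximum then disappear as separate steps.

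The devices themselves are standard. Testing at a quantile plus or minus a
tolerance is the classical approach to sample quantiles
\citep[Section~2.3]{serfling1980}. The description of the conformal cutoff
through the level $(1-\alpha)(1+1/k)$ appears in
\citet[Lemma~2 and its proof]{romano2019}. The matched ellipsoid and the
roles of the three assumptions come from \citet{han2026}.

This note contributes the following:
\begin{enumerate}
\item A complete proof of the cutoff bound that uses each assumption once
and relies on no outside result (Appendix~\ref{app:cutoff}).
\item A statement with one side condition fewer and a smaller finite-$k$
term (Theorem~\ref{thm:cutoff}).
\item An example showing that the new coefficient is optimal for irrational
$\alpha$ (Appendix~\ref{app:sharp}).
\end{enumerate}

\section{Method}
\label{sec:method}

\subsection{Problem setup}

We recall the parts of \SMSCP{} that enter the theorem. Fix
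$\alpha\in(0,1)$ and a target time $t$. Each time $s$ carries a response
$Y_s$, a prediction $\hat\mu_s$, a score $R_s=|Y_s-\hat\mu_s|$, and a state
$Z_s\in\mathbb R^{p+1}$. The prediction and the state are known before $Y_s$
is observed. Han and Lin compute $Z_s$ by a one-sided local-linear fit, but
neither their theorem nor our proof depends on that choice. The calibration
pool $\mathcal I=\mathcal I_{\mathrm{cal}}(t)$ consists of $n_t$ past times,
of which $k\in\{1,\ldots,n_t\}$ are retained.

\subsection{The matched cutoff}

Let $\widehat\Sigma_t$ be the sample covariance of the states in the pool
plus a ridge $\varepsilon I$ with $\varepsilon>0$, and put
\[
D_t(z)=\bigl\{(z-Z_t)^\top\widehat\Sigma_t^{-1}(z-Z_t)\bigr\}^{1/2}.
\]
Write $d_{(k),t}$ for the $k$th smallest of the distances $D_t(Z_s)$,
$s\in\mathcal I$. As in the theorem of Han and Lin, we assume
$d_{(k),t}<d_{(k+1),t}$ if $k<n_t$. The ellipsoid
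\[
A_t=\{z:D_t(z)\le d_{(k),t}\}
\]
therefore contains $Z_s$ for exactly $k$ indices $s\in\mathcal I$, and these
indices form the matched set. Since
$\|z-Z_t\|_2^2\le\lambda_{\max}(\widehat\Sigma_t)D_t(z)^2$,
\begin{equation}
\label{eq:radius}
\|z-Z_t\|_2\le r_t^\star:=\sqrt{\lambda_{\max}(\widehat\Sigma_t)}\,d_{(k),t}
\qquad\text{for all }z\in A_t.
\end{equation}
The cutoff $\hat q_t$ is the $\lceil(k+1)(1-\alpha)\rceil$th smallest
matched score, taken to be $+\infty$ if this rank exceeds $k$. The method
reports
$\widehat{\mathcal C}_{1-\alpha}(t)=[\hat\mu_t-\hat q_t,\hat\mu_t+\hat q_t]$.

\section{Theoretical Properties of \SMSCP{}}
\label{sec:theory}

The three assumptions below are those of \citet{han2026}. Let
$F_s(x\mid z)=\Pr(R_s\le x\mid Z_s=z)$, where $s$ ranges over the
calibration and target times.

\begin{assumption}[State--quantile relevance]
\label{ass:relevance}
The quantile $q(z)=\inf\{x:F_s(x\mid z)\ge1-\alpha\}$ does not depend on
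$s$. For some $r_0>0$, $L_q<\infty$ and $\gamma\in(0,1]$,
\[
|q(z)-q(z')|\le L_q\|z-z'\|_2^\gamma
\qquad\text{if }\|z-z'\|_2\le r_0.
\]
\end{assumption}

The empirical and population score distributions attached to a fixed set $A$
of states are
\[
\widehat F_{t,A}(x)
=\frac{\sum_{s\in\mathcal I}\mathbf 1\{Z_s\in A,\ R_s\le x\}}
      {\sum_{s\in\mathcal I}\mathbf 1\{Z_s\in A\}},
\qquad
F_{t,A}(x)
=\frac{\sum_{s\in\mathcal I}\Pr(Z_s\in A,\ R_s\le x)}
      {\sum_{s\in\mathcal I}\Pr(Z_s\in A)}.
\]

\begin{assumption}[Uniform local concentration]
\label{ass:concentration}
For each $\delta\in(0,1)$ there is $\eta=\eta_{n_t,k}(\delta)\ge0$, tending
to zero in the asymptotic regime considered, for which the following event
$\mathcal E_t$ has probability at least $1-\delta-o(1)$:
\[
|\widehat F_{t,A}(x)-F_{t,A}(x)|\le\eta
\]
for every $x\in\mathbb R$ and every ellipsoid $A$ with
$\sum_{s\in\mathcal I}\mathbf 1\{Z_s\in A\}\ge k$.
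\end{assumption}

On $\mathcal E_t$ the inequality holds for all such pairs $(A,x)$ at once,
so it may be applied to a pair chosen from the data. This involves no
conditioning on the choice.

\begin{assumption}[Local quantile regularity]
\label{ass:regularity}
For some $u_0>0$ and $c_q>0$, all $s$ and $z$, and all $u\in[0,u_0]$,
\[
F_s(q(z)+u\mid z)\ge1-\alpha+c_qu,
\qquad
F_s(q(z)-u\mid z)\le1-\alpha-c_qu.
\]
\end{assumption}

The conditions on $F_s(\cdot\mid z)$ are needed only at relevant states,
meaning a set that contains $Z_s$ with probability one. Infima over $z$
below are restricted to that set. The scores may have atoms and ties.

\begin{theorem}[State-matched cutoff error]
\label{thm:cutoff}
Let Assumptions~\ref{ass:relevance}--\ref{ass:regularity} hold. On the event
$\mathcal E_t$, and hence with probability at least $1-\delta-o(1)$,
\begin{equation}
\label{eq:bound}
|\hat q_t-q(Z_t)|
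\le
L_q(r_t^\star)^\gamma+\frac1{c_q}\left\{\eta+\frac{1-\alpha}{k}\right\}
\end{equation}
whenever $r_t^\star\le r_0$ and $\eta+(1-\alpha)/k\le c_qu_0$.
\end{theorem}

Theorem~1 of \citet{han2026} is the same statement with $2/k$ in place of
$(1-\alpha)/k$, in both the hypothesis and the bound, and with the further
hypothesis $\eta+2/k<\alpha$. Since $1-\alpha<2$, it is contained in
Theorem~\ref{thm:cutoff}. Dropping the further hypothesis mainly saves a
step: Assumption~\ref{ass:regularity} forces $c_qu_0\le\alpha$, so the
non-strict form of that hypothesis already follows from their other
conditions.

The coverage bound of Han and Lin improves in the same way. Write
$\mathcal F_{t-1}$ for the pre-target information,
$F_t^R(x)=\Pr(R_t\le x\mid\mathcal F_{t-1})$, and $q_t^\star$ for the
$(1-\alpha)$-quantile of $F_t^R$. Put $\Delta_t=|q_t^\star-q(Z_t)|$.

\begin{corollary}[Predictive conditional coverage]
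\label{cor:coverage}
Suppose that $|F_t^R(v)-(1-\alpha)|\le\omega(|v-q_t^\star|)$ for all $v$,
where $\omega$ is nondecreasing. Under the conditions of
Theorem~\ref{thm:cutoff}, on $\mathcal E_t$,
\[
\left|\Pr\{Y_t\in\widehat{\mathcal C}_{1-\alpha}(t)\mid\mathcal F_{t-1}\}
-(1-\alpha)\right|
\le
\omega\!\left(\Delta_t+L_q(r_t^\star)^\gamma
+\frac1{c_q}\left\{\eta+\frac{1-\alpha}{k}\right\}\right).
\]
\end{corollary}

\section{Conclusion}

The cutoff bound for \SMSCP{} follows from counting the matched scores below
the two ends of the claimed error interval. Comparing these counts with the
unrounded rank shortens the argument, removes a side condition, and lowers
the finite-$k$ term. Verifying Assumption~\ref{ass:concentration} for a
given time-series model remains a separate task, as it is in the original
theorem.

\begin{thebibliography}{10}

\bibitem[Bhattacharya and Gangopadhyay(1990)]{bhattacharya1990}
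P.~K. Bhattacharya and A.~K. Gangopadhyay.
Kernel and nearest-neighbor estimation of a conditional quantile.
\emph{The Annals of Statistics}, 18(3):1400--1415, 1990.

\bibitem[Conrad et~al.(2026)]{conrad2026}
A.~Conrad, R.~Isaev, D.~Belomestny, E.~Moulines, and S.~Samsonov.
Beyond marginal validity: Finite-sample guarantees for localized conformal
prediction. arXiv:2608.06206, 2026.

\bibitem[Guan(2023)]{guan2023}
L.~Guan.
Localized conformal prediction: A generalized inference framework for
conformal prediction. \emph{Biometrika}, 110(1):33--50, 2023.

\bibitem[Han and Lin(2026)]{han2026}
R.~Han and L.-H. Lin.
State-matched sequence conformal prediction. arXiv:2610.19484, 2026.

\bibitem[Lei et~al.(2018)]{lei2018}
J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani, and L.~Wasserman.
Distribution-free predictive inference for regression.
\emph{Journal of the American Statistical Association},
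113(523):1094--1111, 2018.

\bibitem[Min et~al.(2026)]{min2026}
Y.~Min, L.~Peng, and C.~Zou.
A unified theory of conditional coverage in conformal prediction with
applications. arXiv:2605.11602, 2026.

\bibitem[Romano et~al.(2019)]{romano2019}
Y.~Romano, E.~Patterson, and E.~J. Cand\`es.
Conformalized quantile regression.
In \emph{Advances in Neural Information Processing Systems} 32, 2019.
arXiv:1905.03222.

\bibitem[Serfling(1980)]{serfling1980}
R.~J. Serfling.
\emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Zhai et~al.(2026)]{zhai2026}
P.~S. Zhai, M.~Cheng, and W.~B. Wu.
Conformal coverage of time series: Validity and inference.
arXiv:2609.33868, 2026.

\end{thebibliography}

\appendix
\section{Proofs and Technical Details for Section~\ref{sec:theory}}

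Appendix~\ref{app:cutoff} is the whole proof of Theorem~\ref{thm:cutoff}.
The remaining subsections treat the corollary, the optimality of the
coefficient, and a weaker form of Assumption~\ref{ass:concentration}.

\subsection{Cutoff bound: proof}
\label{app:cutoff}

Fix an outcome in $\mathcal E_t$ at which the two conditions of
Theorem~\ref{thm:cutoff} hold. Let $A$ be the realized value of $A_t$, now a
fixed set, and put
\[
u=\frac1{c_q}\left\{\eta+\frac{1-\alpha}{k}\right\}\le u_0,
\qquad
x_\pm=q(Z_t)\pm\bigl\{L_q(r_t^\star)^\gamma+u\bigr\}.
\]
With either choice of sign, and with infima over $s\in\mathcal I$ and
$z\in A$,
\begin{align*}
\pm\bigl\{\widehat F_{t,A}(x_\pm)-(1-\alpha)\bigr\}
&\ge\inf_{s,z}\Bigl[\pm\bigl\{F_s(x_\pm\mid z)-(1-\alpha)\bigr\}\Bigr]-\eta\\
&\ge\inf_{s,z}\Bigl[\pm\bigl\{F_s(q(z)\pm u\mid z)-(1-\alpha)\bigr\}\Bigr]-\eta\\
&\ge c_qu-\eta=\frac{1-\alpha}{k}.
\end{align*}
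The first inequality is Assumption~\ref{ass:concentration}, because the
identity
$\Pr(Z_s\in A,\,R_s\le x)=\int_AF_s(x\mid z)\Pr(Z_s\in dz)$
makes $F_{t,A}(x)$ a weighted average of the values $F_s(x\mid z)$. The
second is Assumption~\ref{ass:relevance}: with \eqref{eq:radius} it gives
$x_-\le q(z)-u$ and $q(z)+u\le x_+$ on $A$, and $F_s(\cdot\mid z)$ is
nondecreasing. The third is Assumption~\ref{ass:regularity}.

Multiplying by $k$, we find that at least $(k+1)(1-\alpha)$ matched scores
are at most $x_+$, while fewer than $(k+1)(1-\alpha)$ are at most $x_-$.
Since counts are integers, the $\lceil(k+1)(1-\alpha)\rceil$th smallest
matched score exists and lies in $(x_-,x_+]$. This proves \eqref{eq:bound}.
\qed

\subsection{Predictive coverage: proof}

We follow the deduction in \citet[Appendix~A.2]{han2026}. The interval
covers $Y_t$ exactly when $R_t\le\hat q_t$. As $\hat q_t$ is determined by
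$\mathcal F_{t-1}$, this event has conditional probability
$F_t^R(\hat q_t)$. Now use
$|\hat q_t-q_t^\star|\le\Delta_t+|\hat q_t-q(Z_t)|$, the bound
\eqref{eq:bound}, and the monotonicity of $\omega$. \qed

\subsection{Optimality of the finite-\texorpdfstring{$k$}{k} coefficient}
\label{app:sharp}

The following example concerns abstract state--score sequences, which is the
generality in which the theorem is stated.

\begin{proposition}[Optimal coefficient]
\label{prop:sharp}
Let $\alpha$ be irrational, let $0\le\kappa<1-\alpha$, and put
$g=(1-\alpha-\kappa)/2$. Fix $L_q\ge0$, $\gamma\in(0,1]$, $c_q>0$ and
$0<r\le r_0$. For infinitely many $k$ there is a state--score sequence that
satisfies the hypotheses of Theorem~\ref{thm:cutoff} with $r_t^\star=r$,
$\eta=1/k$ and $\Pr(\mathcal E_t)=1$, and for which
\[
\Pr\left[\hat q_t-q(Z_t)>L_qr^\gamma
+\frac1{c_q}\Bigl\{\eta+\frac{\kappa}{k}\Bigr\}\right]\ge g.
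\]
Thus, for $\delta<g$, the theorem fails with $\kappa/k$ in place of
$(1-\alpha)/k$.
\end{proposition}

\begin{proof}
Take $\mathcal I=\{1,\ldots,k\}$, $t=k+1$, $Z_t=0$, and
$Z_1=\cdots=Z_k=z_0$ with $\|z_0\|_2=r$. Then $k=n_t$,
$\widehat\Sigma_t=\varepsilon I$ and $r_t^\star=r$. Let $V$ be uniform on
$[0,1)$, let $U_s$ be the fractional part of $V+s/k$, and set
$R_s=L_q\|Z_s\|_2^\gamma+U_s/c_q$.

Each $U_s$ is uniform, so we may take $F_s(\cdot\mid z)$ to be the uniform
distribution on $L_q\|z\|_2^\gamma+[0,1/c_q]$.
Assumptions~\ref{ass:relevance} and \ref{ass:regularity} then hold with
$q(z)=L_q\|z\|_2^\gamma+(1-\alpha)/c_q$ and
$u_0=\min(\alpha,1-\alpha)/c_q$. The sorted values of $U_1,\ldots,U_k$ are
$(i-1+W)/k$ for $i=1,\ldots,k$, where $W$, the fractional part of $kV$, is
uniform. Their empirical distribution function is always within $1/k$ of the
uniform one, so $\mathcal E_t$ holds surely with $\eta=1/k$. For large $k$
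we also have $\eta+(1-\alpha)/k\le c_qu_0$.

Since $\alpha$ is irrational, the fractional part $\theta$ of
$(k+1)(1-\alpha)$ lies in $(0,g)$ for infinitely many $k$. For these $k$ the
conformal rank is $(k+1)(1-\alpha)-\theta+1$, and therefore
\[
\hat q_t-q(Z_t)=L_qr^\gamma+\frac{1-\alpha-\theta+W}{c_qk}.
\]
The numerator exceeds $1+\kappa$ when $W>1-g$, which has probability $g$.
\end{proof}

\subsection{Degenerate ellipsoids}

Assumption~\ref{ass:concentration}, like its original, presupposes that the
matched ellipsoid belongs to the class and that $F_{t,A}$ is defined there.
Theorem~\ref{thm:cutoff} remains true, up to a null set, if the assumption
is imposed only on ellipsoids with nonempty interior and
$\sum_{s\in\mathcal I}\Pr(Z_s\in A)>0$.

To see this, write $\lambda=\lambda_{\max}(\widehat\Sigma_t)$ and take
$A=\{z:D_t(z)\le d_{(k),t}+a/\sqrt\lambda\}$ with $0<a\le r_0$. For small
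$a$, this ellipsoid selects the same $k$ indices as $A_t$ and contains their
states in its interior. Almost surely every $Z_s$ lies in the support of its
own law, so $A$ has positive population mass. Each $z\in A$ is within
Euclidean distance $a$ of $A_t$, and two applications of
Assumption~\ref{ass:relevance} give
$|q(z)-q(Z_t)|\le L_q(r_t^\star)^\gamma+L_qa^\gamma$. The argument of
Appendix~\ref{app:cutoff} now yields \eqref{eq:bound} with the extra term
$L_qa^\gamma$, which vanishes as $a\downarrow0$.

\end{document}
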